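\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{The Price of a Single Prior\\for Batch Universal Prediction under $\alpha$-Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the conditional regret-capacity theorem, the minimax batch $\alpha$-regret is attained by a conditional $\alpha$-NML predictor whose prior depends on the number $n$ of training batches. For every $\alpha>1$, we determine how much is lost when one prior must serve all $n$. For batches of length $\ell$ over a finite alphabet, the minimax rate is multiplied by a factor whose worst-case order is exactly $\ell^{1-1/\alpha}$. For countable alphabets, we characterize the achievable factors by the convergence of a series. In particular, $(\log n)^{1-1/\alpha}(\log\log n)^c$ is achievable for every class if and only if $c>1-1/\alpha$. Both lower bounds hold for classes whose minimax regret is $O(1/n)$.
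\end{abstract}

\section{Introduction}

One of the oldest ways to predict data from an unknown source is to place a prior on the possible sources and update it as observations arrive. Laplace's rule of succession~\cite{laplace} has this form, and so do many of the methods of universal prediction~\cite{merhav}. Part of their appeal is that the prior is chosen once, however many observations follow. Information theory gives them a justification in the redundancy-capacity theorem~\cite{gallager}: under logarithmic loss, the minimax predictor is a mixture with respect to a capacity-achieving prior.

In \emph{batch universal prediction}~\cite{bg24}, the predictor is trained on $n$ independent batches of $\ell$ symbols and tested on a new one. For the average regret, conditional forms of the capacity theorem appear in~\cite{komaki,fogel,bg25}. Bondaschi and Gastpar~\cite{bg25,bg26} also introduced the \emph{batch $\alpha$-regret}, which extends the R\'enyi regret of~\cite{yagli,alphanml} to this setting. They proved that its minimax value is a maximal conditional Sibson mutual information, and that it is attained by a \emph{conditional $\alpha$-NML} predictor. This predictor is a normalized power mean with respect to the posterior, a form known in statistics as a generalized Bayes rule~\cite{corcuera}.

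The prior given by this theorem depends on $n$, and Komaki's computations for the average regret~\cite{komaki} show that such dependence can be strong. When a new training batch arrives, the optimal predictor is therefore not obtained by updating the posterior. One has to start again from another prior.

In this paper, we ask whether the conditional $\alpha$-NML can keep the minimax rate with a single prior. We show that in general it cannot, for any $\alpha>1$, and we find the exact order of the loss. If a batch takes $k$ possible values, then every class has a prior that loses a factor $O((\log k)^{1-1/\alpha})$ at all $n$ simultaneously, and for some classes every prior loses a factor of this order. For countable alphabets the factor must grow with $n$, and we determine which growth rates are possible.

The closest earlier result that we know is due to Ryabko~\cite{ryabko}. For any class on a finite alphabet, he constructs one prior whose \emph{cumulative} average regret is within $O(\log n)$ of that of any given predictor, and he shows that some unbounded loss is necessary. Single priors with optimal Hellinger rates are also known under entropy conditions~\cite{ggv}. These constructions add up priors designed for different sample sizes. This step gives no direct control of the batch regret, because the training data reweight the summands and may suppress the one designed for the current $n$. We use instead a fixed-point argument together with a maximal inequality for the conditional $\alpha$-NML.

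\section{Batch $\alpha$-Regret with a Single Prior}

Fix $1<\alpha<\infty$ and let $\alpha'=\alpha/(\alpha-1)$, so that $1/\alpha'=1-1/\alpha$. The letter $K$ denotes constants $K\ge1$ that depend only on $\alpha$ and may change from line to line. Logarithms are natural unless indicated.

Let $\cY$ be the finite or countable set of possible batches, and let $k=|\cY|$. For batches of $\ell$ symbols from an alphabet $\mathcal X$, we have $\log k=\ell\log|\mathcal X|$. Let $\mathcal P=\{p_\theta:\theta\in\Theta\}$ be a set of distributions on $\cY$. We identify $\theta$ with $p_\theta$, and write $p_\theta(x^n)=\prod_{i=1}^n p_\theta(x_i)$ for $x^n\in\cY^n$.

\begin{dfn}[Batch $\alpha$-regret \cite{bg25}]
The batch $\alpha$-regret of a predictor $\hat p$ with $n\ge0$ training batches, and its minimax value, are
\begin{equation}
R_n(\hat p,\theta)\triangleq\frac1{\alpha-1}\log\sum_{x^n}p_\theta(x^n)\sum_y p_\theta(y)^\alpha\,\hat p(y|x^n)^{1-\alpha},
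\qquad
C_n\triangleq\inf_{\hat p}\sup_\theta R_n(\hat p,\theta).
\end{equation}
\end{dfn}

We use the convention $0\cdot\infty=0$. The sequence $C_n$ is nonincreasing, since a predictor may ignore data. We call $\mathcal P$ a \emph{class} if it is compact in total variation and $C_0<\infty$. For finite $\cY$, this only asks that $\mathcal P$ be closed.

\begin{dfn}[Conditional $\alpha$-NML \cite{bg25}]
For a prior $w$ on $\Theta$ with posterior $w(\cdot|x^n)$, let
\begin{equation}
u_n(y)\triangleq\Big(\int p_\theta(y)^\alpha\,w(d\theta|x^n)\Big)^{1/\alpha},\qquad
S_n\triangleq\sum_y u_n(y),\qquad
\hat p_w(y|x^n)\triangleq\frac{u_n(y)}{S_n}.
\end{equation}
\end{dfn}

Jensen's and H\"older's inequalities give $1\le S_n\le e^{C_0/\alpha'}$. We write $R_n(w,\theta)$ for $R_n(\hat p_w,\theta)$, and set it to $\infty$ if the posterior is undefined at some $x^n$ with $p_\theta(x^n)>0$. We compare $R_n(w)\triangleq\sup_\theta R_n(w,\theta)$ with the \emph{minimax rate}
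\begin{equation}\label{eq:rate}
\bar C_n\triangleq C_{\lfloor n/(8s)\rfloor}+\frac1{n+1},\qquad s\triangleq\lceil4\alpha\alpha'\rceil .
\end{equation}
Any bound $C_n\le c\,(n+1)^{-\nu}$ with $c\ge1$ and $0\le\nu\le1$ holds for $\bar C_n$ as well, up to a factor $K$.

\begin{dfn}
The \emph{price of a single prior} is
\begin{equation}
\Pi_\alpha(k)\triangleq\sup_{\mathcal P}\,\inf_w\,\sup_{n\ge0}\frac{R_n(w)}{\bar C_n},
\end{equation}
where $\mathcal P$ ranges over the classes on a set of $k$ batches.
\end{dfn}

It is convenient to measure errors between unnormalized vectors. For $a,b\ge0$, let
\begin{equation}
\psi(a,b)=a^\alpha b^{1-\alpha}-\alpha a+(\alpha-1)b,\qquad
\Psi(p,q)=\sum_y\psi(p(y),q(y)).
\end{equation}
The function $\psi$ is nonnegative, homogeneous of degree one and convex in $b$, and
\begin{equation}\label{eq:psiR}
e^{(\alpha-1)R_n(\hat p,\theta)}-1=\E_\theta\,\Psi\big(p_\theta,\hat p(\cdot|X^n)\big).
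\end{equation}
We need three elementary inequalities, valid for $a,u\ge0$ and $b>0$:
\begin{align}
a^\alpha&\le K\big(b^\alpha+b^{\alpha-1}\psi(a,b)\big),\label{eq:e1}\\
\Big(\frac{\partial\psi(a,b)}{\partial\sqrt a}\Big)^2&\le K\psi(a,b)\Big(1+\frac{\psi(a,b)}b\Big),\label{eq:e2}\\
\psi(a,u)&\le K\psi(a,b)+K\psi(u,b)+a^\alpha u^{1-\alpha}\one\{u<b/2\}.\label{eq:e3}
\end{align}
To check them, take $b=1$ and note that $\psi(a,1)$ is of order $(a-1)^2$ on bounded sets and of order $a^\alpha$ for $a\ge2$. This gives \eqref{eq:e1}, and also \eqref{eq:e2}, whose left side is $4\alpha^2a(a^{\alpha-1}-1)^2$. In \eqref{eq:e3}, if $u<1/2$, then $(\alpha-1)u\le K\psi(u,1)$. If $u\ge1/2$, then $\psi(a,u)$ is at most $K(a-u)^2$ when $\max(a,u)\le2$, and at most $K\max(a,u)^\alpha$ otherwise.

\section{The Single-Prior Theorem}

Our main result holds for arbitrary classes, with no assumption on smoothness, likelihood ratios, or the dependence within a batch.

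\begin{thm}\label{thm:upper}
For every class on a set of $k$ batches, $2\le k<\infty$, there is a prior $w$ such that
\begin{equation}
R_n(w)\le K(\log k)^{1-1/\alpha}\,\bar C_n\qquad\text{for all }n\ge0 .
\end{equation}
\end{thm}

The proof uses three lemmas, which also hold for countable $\cY$. The first reduces the problem to showing that every prior is good for \emph{one} of its own sources. Levin~\cite{levin} used Sperner's lemma in a similar way to construct neutral measures.

\begin{lem}\label{lem:kkm}
Let $r_0,r_1,\dots$ be finite numbers. Suppose that every finitely supported prior $w$ has a point $\theta$ in its support with $R_n(w,\theta)\le r_n$ for all $n$. Then some prior satisfies $R_n(w)\le r_n$ for all $n$.
\end{lem}
\begin{IEEEproof}
Let $\mathcal W_\theta$ be the set of priors with $R_n(w,\theta)\le r_n$ for all $n$. We show that it is weakly closed. Let $w_i\in\mathcal W_\theta$ converge to $w$. Suppose that the posterior of $w$ is defined at every $x^n$ with $p_\theta(x^n)>0$, as it is for $n=0$. At these $x^n$, each $u_n(y)$ under $w_i$ converges to its value under $w$. Fatou's lemma, applied to $S_n$ and to the sums in
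\[
e^{(\alpha-1)R_n(w,\theta)}=\sum_{x^n}p_\theta(x^n)\,S_n^{\alpha-1}\sum_yp_\theta(y)^\alpha u_n(y)^{1-\alpha},
\]
gives $R_n(w,\theta)\le r_n$. In particular $u_n(y)>0$ whenever $p_\theta(x^n)p_\theta(y)>0$, so the supposition holds for $n+1$. By induction, $w\in\mathcal W_\theta$.

The Knaster--Kuratowski--Mazurkiewicz lemma~\cite{kkm} states that closed sets indexed by the vertices of a simplex have a common point if each face is covered by the sets of its own vertices. By hypothesis, this applies to the simplex of priors on any finite subset of $\Theta$. Hence the sets $\mathcal W_\theta$ have the finite intersection property. The space of priors is weakly compact, so they have a common point.
\end{IEEEproof}

From now on in this section, fix a finitely supported prior $w$. Draw $\theta\sim w$ and then i.i.d.\ batches $X_1,X_2,\dots$ from $p_\theta$. Let $\cF_n=\sigma(X^n)$ and $\hat p_n=\hat p_w(\cdot|X^n)$. We group the training sizes into \emph{scales}
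\[
I_0=\{0,1\},\qquad I_j=\{2^j,\dots,2^{j+1}-1\}\quad(j\ge1),
\]
and let $N_j=\frac12\min I_j$. Define
\begin{gather}
v_j=\exp\big\{(\alpha-1)C_{\lfloor N_j/(2s)\rfloor}\big\}-1+2^{-j},\qquad \rho_j=v_j(1+v_j)^\alpha,\\
\Lambda_j=\max_{n\in I_j}\Psi(p_\theta,\hat p_n),\qquad f_j(\theta)=\E_\theta\Lambda_j/\rho_j .
\end{gather}
For $t\ge1$, we have $\log(1+t\rho_j)\le t(\alpha+1)\log(1+v_j)$. Hence, by \eqref{eq:psiR} and \eqref{eq:rate},
\begin{equation}\label{eq:convert}
f_j(\theta)\le t\quad\Longrightarrow\quad R_n(w,\theta)\le Kt\,\bar C_n\ \text{ for all }n\in I_j .
\end{equation}

The next lemma is the source of the exponent. It says that a set of sources of prior mass $\delta$ has average error at most $K\delta^{-1/\alpha'}\rho_j$ over a whole scale. Its proof uses the median trick~\cite{nemirovsky}, the dual form of Doob's inequality~\cite{bdg}, and a stopping argument in the style of~\cite{chung}.

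\begin{lem}\label{lem:max}
For every event $A$ that depends only on $\theta$,
\begin{equation}\label{eq:weak}
\E[\one_A\Lambda_j\mid\cF_{N_j}]\le K\rho_j\,\PP(A\mid\cF_{N_j})^{1/\alpha}.
\end{equation}
For an arbitrary event $A$, the same bound holds with exponent $1/(2\alpha)$.
\end{lem}
\begin{IEEEproof}
We drop the index $j$ and condition on $X^N$ throughout. Times range over $I_j$, a stopping time is $\infty$ if it does not occur in $I_j$, and an empty maximum is $0$. For a random variable $Z\ge0$, let $Z^*=\max_n\E[Z|\cF_n]$.

\emph{Step 1: a reference vector.} Take $2s-1$ disjoint groups of $\lfloor N/(2s)\rfloor$ batches from $X_{N+1},\dots,X_{2N}$. Applying a nearly minimax predictor to each group gives distributions $q_i$ such that, given $\theta$, the errors $\Psi_i=\Psi(p_\theta,q_i)$ are independent with mean at most $v$. Let $q(y)$ be the median of the values $q_i(y)$, and let $V=\Psi(p_\theta,q)$.

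Among any $s$ indices, one has $q_i(y)\le q(y)$ and one has $q_i(y)\ge q(y)$. Apply this to the $s$ indices with the smallest errors. By convexity of $\psi(a,\cdot)$, the variable $V$ is at most $s$ times the median of the $\Psi_i$. The $s$-th power of this median is at most $\sum_{|I|=s}\prod_{i\in I}\Psi_i$. Therefore
\begin{equation}\label{eq:moment}
\E[V^s\mid\theta]\le Kv^s .
\end{equation}
Where $q(y)=0$, we have $p_\theta(y)=u_n(y)=0$ almost surely, and we ignore such $y$.

The vector $q$ is $\cF_{2N}$-measurable, so
\begin{equation}\label{eq:ident}
\E[V|\cF_n]=\Psi(u_n,q)+\alpha(S_n-1).
\end{equation}
Both terms on the right are nonnegative. With $\bar S=\max_nS_n$, Doob's inequality gives $\|V^*\|_s\le Kv$ and $\|\bar S\|_s\le K(1+v)$. Since $S_n\ge1$,
\[
\Psi(p_\theta,\hat p_n)\le S_n^{\alpha-1}\big(1+\Psi(p_\theta,u_n)\big)-1
\le S_n^{\alpha-1}\big((\alpha-1)\log S_n+\Psi(p_\theta,u_n)\big).
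\]
By \eqref{eq:e3} and \eqref{eq:ident}, it follows that
\begin{equation}\label{eq:split}
\Lambda\le K\bar S^{\alpha-1}(V+V^*)+T,\qquad
T=\max_nS_n^{\alpha-1}\sum_{y:\,u_n(y)<q(y)/2}p_\theta(y)^\alpha u_n(y)^{1-\alpha}.
\end{equation}
The first term has $L^{\alpha'}$ norm at most $K\|\bar S\|_{2\alpha}^{\alpha-1}\|V+V^*\|_{2\alpha'}\le K\rho$. By H\"older's inequality, it contributes at most $K\rho\,\PP(A)^{1/\alpha}$. It remains to treat $T$.

\emph{Step 2: the underestimated mass.} Let $\tau_y$ be the first $n$ with $u_n(y)<q(y)/2$, and put
\[
Q=\sum_yq(y)\one\{\tau_y<\infty\},\qquad \psi_y=\psi(p_\theta(y),q(y)).
\]
On $\{\tau_y=n\}$ we have $q(y)\le K\psi(u_n(y),q(y))\le K\E[\psi_y|\cF_n]$, because $\E[p_\theta(y)|\cF_n]\le u_n(y)$. Thus, for every $Z\ge0$,
\[
\E[QZ]\le K\sum_{y,n}\E\big[\one\{\tau_y=n\}\,\psi_y\,\E[Z|\cF_n]\big]\le K\E[VZ^*]\le Kv\|Z\|_{s/(s-1)} .
\]
By duality, $\|Q\|_s\le Kv$.

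\emph{Step 3: a stopping inequality.} For every $y$ and every stopping time $\tau$, we claim that on $\{\tau<\infty\}$
\begin{equation}\label{eq:stop}
\E\Big[\one_Ap_\theta(y)^\alpha\max_{n\ge\tau}u_n(y)^{1-\alpha}\,\Big|\,\cF_\tau\Big]\le\alpha\,\E[\one_Ap_\theta(y)^\alpha|\cF_\tau]^{1/\alpha}.
\end{equation}
Let $\xi=\one_Ap_\theta(y)^\alpha$, $M_n=\E[\xi|\cF_n]$ and $\underline M=\min_{n\ge\tau}M_n$. Stopping at the first $n\ge\tau$ with $M_n<z$ shows that $\E[\xi\one\{\underline M<z\}|\cF_\tau]\le\min(z,M_\tau)$. Integrating over $z>0$ against $z^{-1-1/\alpha'}dz/\alpha'$ gives $\E[\xi\underline M^{-1/\alpha'}|\cF_\tau]\le\alpha M_\tau^{1/\alpha}$. Since $M_n\le u_n(y)^\alpha$, the claim follows.

\emph{Step 4: the bound on $T$.} For $i\ge0$, let $\sigma_i$ be the first $n$ with $S_n\ge2^i$. Then
\[
T\le\sum_{i\ge0}2^{(i+1)(\alpha-1)}T_i,\qquad
T_i=\sum_yp_\theta(y)^\alpha\max_{n\ge\max(\tau_y,\sigma_i)}u_n(y)^{1-\alpha}.
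\]
Apply \eqref{eq:stop} with $\tau=\max(\tau_y,\sigma_i)$. By \eqref{eq:e1}, its right side is at most
\[
Kq(y)(\one_A^*)^{1/\alpha}+Kq(y)^{1/\alpha'}\E[\one_A\psi_y|\cF_\tau]^{1/\alpha}.
\]
Let $Q_i=Q\one\{\bar S\ge2^i\}$. Summing over $y$, and applying H\"older's inequality jointly to the sum and the expectation in the second term, we obtain
\begin{equation}\label{eq:Ti}
\E[\one_AT_i]\le K\E\big[Q_i(\one_A^*)^{1/\alpha}\big]+K(\E Q_i)^{1/\alpha'}\E[\one_AV]^{1/\alpha}.
\end{equation}
Put $\epsilon_i=\PP(\bar S\ge2^i)^{1/(4\alpha')}$. As $s\ge4\alpha\alpha'$, Markov's inequality gives $\epsilon_i\le K(1+v)^\alpha2^{-i\alpha}$. Step 2 and the Cauchy--Schwarz inequality give $\|Q_i\|_{2\alpha'}\le Kv\epsilon_i$ and $(\E Q_i)^{1/\alpha'}\le Kv^{1/\alpha'}\epsilon_i$.

The exponent $r$ conjugate to $2\alpha'$ is smaller than $\alpha$. Integrating Doob's bound $\PP(\one_A^*>z)\le\min(1,\PP(A)/z)$ therefore gives $\|(\one_A^*)^{1/\alpha}\|_r\le K\PP(A)^{1/\alpha}$. Inserting these estimates in \eqref{eq:Ti} and summing the geometric series in $i$, we get
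\[
\E[\one_AT]\le K\rho\,\E\big[\one_A(1+V/v)\big]^{1/\alpha}.
\]
By \eqref{eq:moment}, the last expectation is at most $K\PP(A)$ if $A$ depends only on $\theta$, and at most $K\PP(A)^{1/2}$ in general.
\end{IEEEproof}

Lemma~\ref{lem:max} and a union bound handle $L$ scales at the cost of a factor $L^{1/\alpha'}$. To handle infinitely many, we will show that $f_j(\theta)$ can be estimated from the data available $O(\log k)$ scales later. The following lemma turns this into the existence of a source that is good at every scale. Its induction is modeled on the local lemma, in the form used by Peres and Schlag~\cite{peres}.

\begin{lem}\label{lem:local}
Let $0<\gamma<1$ and $c>0$. Let $F_0,F_1,\dots$ be nonnegative functions of $\theta$, and let $\cG_0,\cG_1,\dots$ be $\sigma$-fields. Suppose that for all $r\ge m$ there are $\cG_r$-measurable variables $F_{m,r}$, with $F_{m,m}=0$, such that
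\begin{equation}\label{eq:hyp}
\E\big[\one_A|F_m-F_{m,r}|\big]\le c\,2^{m-r}\,\E\big[\PP(A|\cG_m)^\gamma\big]
\end{equation}
for every event $A$ that depends only on $\theta$. Then some $\theta$ in the support of $w$ satisfies $\sup_mF_m(\theta)\le t$, where $t$ depends only on $c$ and $\gamma$.
\end{lem}
\begin{IEEEproof}
Let $t=3c/\epsilon$, where $\epsilon>0$ is small enough in terms of $\gamma$. Let $U=(U_0,U_1,\dots)$ be i.i.d.\ uniform on $[0,t]$ and independent of everything else. Define
\[
G_m=\{F_i\le U_i\text{ for all }i<m\},\qquad a_m=\PP(G_m),\qquad b_m=\E\big[\PP(G_m|\cG_m,U)^\gamma\big].
\]
We prove by induction that $b_r\le3a_r$, starting from $a_0=b_0=1$. Suppose that this holds for all $m<r$. Given $U_0,\dots,U_{m-1}$, the event $G_m$ depends only on $\theta$, so \eqref{eq:hyp} yields
\begin{equation}\label{eq:survive}
a_m-a_{m+1}\le\E[\one_{G_m}F_m]/t\le\epsilon a_m\qquad(m<r).
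\end{equation}
For small $\epsilon$, it follows that $a_i\le2^{\gamma(m-i)/2}a_m$ whenever $i\le m\le r$.

Let $\hat G_m=\{F_{i,r}\le U_i\text{ for all }i<m\}$. Let $D_m$ be the part of $G_m\cap\hat G_m$ on which exactly one of $F_m$ and $F_{m,r}$ is at most $U_m$. Integrating over $U_m$ and using \eqref{eq:hyp} gives $\PP(D_m)\le\epsilon2^{m-r}a_m$ for $m<r$. By considering the first disagreement, we see that the symmetric difference of $G_m$ and $\hat G_m$ lies in $\bigcup_{i<m}D_i$. Hence, for $m\le r$,
\[
\PP(\hat G_m)\le a_m+\epsilon\sum_{i<m}2^{(i-m)/2}a_m\le2a_m .
\]
Now $G_r\subseteq\hat G_r\cup\bigcup_{m<r}D_m$. Each $\hat G_m$ is determined by $(\cG_r,U)$, so $\PP(D_m|\cG_r,U)$ vanishes outside $\hat G_m$. Subadditivity of $z\mapsto z^\gamma$ and H\"older's inequality give
\[
b_r\le\PP(\hat G_r)+\sum_{m<r}\PP(D_m)^\gamma\,\PP(\hat G_m)^{1-\gamma}
\le2a_r+2\epsilon^\gamma\sum_{m<r}2^{\gamma(m-r)/2}a_r\le3a_r .
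\]
This completes the induction, and \eqref{eq:survive} shows that every $a_r$ is positive. The subsets of the support of $w$ on which $\max_{m<r}F_m\le t$ are thus nonempty, finite and nested. They have a common point.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Let $L=\lceil60\alpha^2\log_2k\rceil$ and $\gamma=1/(2\alpha)$, and set
\[
F_m=L^{-1/\alpha'}\max_{mL\le j<(m+1)L}f_j,\qquad\cG_m=\cF_{N_{mL}} .
\]
It suffices to verify \eqref{eq:hyp} with $c=K$. Indeed, Lemma~\ref{lem:local} then gives a point in the support of $w$ with $f_j(\theta)\le KL^{1/\alpha'}$ for all $j$, and the theorem follows from \eqref{eq:convert} and Lemma~\ref{lem:kkm}. Below, $j$ ranges over $mL\le j<(m+1)L$, so that $\cG_m\subseteq\cF_{N_j}$.

For $r\in\{m,m+1\}$, take $F_{m,r}=0$. Partition $A$ into sets $A_j$ according to an index at which $f_j$ is largest. By \eqref{eq:weak} and the inequalities of Jensen and H\"older,
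\[
\E[\one_AF_m]\le KL^{-1/\alpha'}\,\E\sum_j\PP(A_j|\cG_m)^{1/\alpha}\le K\E\big[\PP(A|\cG_m)^{1/\alpha}\big],
\]
which implies \eqref{eq:hyp}.

Now let $r=m+1+d$ with $d\ge1$. We approximate $f_j$ by a Lipschitz function. Put $H=k^{8\alpha d}$ and $\delta=\rho_j/(Hk^{\alpha+1})$. For any distribution $p$ on $\cY$ and any sequence $x$ of $2^{j+1}$ batches, define
\[
\tilde\Lambda_j(p,x)=\max_{n\in I_j}\sum_y\min\Big\{H\rho_j,\ \psi\big(p(y),\max\{\hat p_w(y|x^n),\delta\}\big)\Big\},
\qquad
\tilde f_j(p)=\frac1{\rho_j}\sum_xp(x)\tilde\Lambda_j(p,x),
\]
where $\hat p_w$ is taken to be uniform wherever it is undefined.

We first bound the approximation error $\Delta=|\Lambda_j-\tilde\Lambda_j(p_\theta,X^{2^{j+1}})|$. For $b<\delta$, the difference $\psi(a,b)-\psi(a,\delta)$ lies between $-\alpha\delta$ and $a^\alpha b^{1-\alpha}$. Hence $\Delta\le\Lambda_j+\alpha\rho_j$, and also
\[
\Delta\le\Lambda_j\one\{\Lambda_j>H\rho_j\}+\sum_yp_\theta(y)^\alpha\max_{n\in I_j}\big[\hat p_n(y)^{1-\alpha}\one\{\hat p_n(y)<\delta\}\big]+\alpha k\delta .
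\]
Condition on $\cF_{N_j}$. By Lemma~\ref{lem:max}, the event $\{\Lambda_j>H\rho_j\}$ has probability at most $K/H$, so the first term has mean at most $K\rho_jH^{-\gamma}$. For the second term, note that $\hat p_n\ge u_n/k$. Apply \eqref{eq:stop} to the sure event and the first time at which $u_n(y)<k\delta$. This bounds the mean of the second term by $\alpha k^{\alpha+1}\delta=\alpha\rho_j/H$. Together with \eqref{eq:weak}, we get
\[
\E[\one_A\Delta|\cF_{N_j}]\le K\rho_j\min\big\{H^{-\gamma},\,\PP(A|\cF_{N_j})^{2\gamma}\big\}.
\]
Bounding the minimum by the geometric mean, and using Jensen's inequality, gives
\begin{equation}\label{eq:approx}
\E\big[\one_A|f_j(\theta)-\tilde f_j(p_\theta)|\big]\le Kk^{-2d}\,\E\big[\PP(A|\cG_m)^\gamma\big].
\end{equation}

Next, let $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. By \eqref{eq:e2} and $\rho_j\ge2^{-j}$, each summand of $\tilde\Lambda_j/\rho_j$ is Lipschitz in $\sqrt{p(y)}$ with constant $K(2^jH^3k^{\alpha+1})^{1/2}$. Moreover, $0\le\tilde\Lambda_j/\rho_j\le kH$, and the laws of $2^{j+1}$ batches under $p$ and $p'$ are within $2^{(j+1)/2}h(p,p')$ in total variation. Therefore
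\[
|\tilde f_j(p)-\tilde f_j(p')|\le K(kH)^{\alpha+1}2^{j/2}h(p,p').
\]
Let $\bar p$ be the empirical distribution of the first $N_{rL}=2^{rL-1}$ batches. Since $h^2$ is at most the $\chi^2$-divergence, $\E_\theta h(\bar p,p_\theta)^2\le k/N_{rL}$. Thus, for every $\theta$,
\begin{equation}\label{eq:estim}
\E_\theta|\tilde f_j(p_\theta)-\tilde f_j(\bar p)|\le K(kH)^{\alpha+2}2^{-dL/2}\le Kk^{27\alpha^2d-30\alpha^2d}\le Kk^{-2d}.
\end{equation}
Take $F_{m,r}=L^{-1/\alpha'}\max_j\tilde f_j(\bar p)$, which is $\cG_r$-measurable. Integrate \eqref{eq:estim} over $A$, add \eqref{eq:approx}, and sum over the $L$ values of $j$. Since $\PP(A)\le\E[\PP(A|\cG_m)^\gamma]$ and $Lk^{-2d}\le K2^{-d}$, this proves \eqref{eq:hyp}.
\end{IEEEproof}

\section{Lower Bound on the Price of a Single Prior}

The factor in Theorem~\ref{thm:upper} cannot be improved, even for classes that can be learned at the parametric rate.

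\begin{thm}\label{thm:lower}
For every sufficiently large $k$, there is a finite class on a set of $k$ batches such that $C_n\le K/(n+1)$ for all $n$, while every prior $w$ satisfies
\begin{equation}
\max_{1\le n\le k}nR_n(w)\ge\frac1K(\log k)^{1-1/\alpha}.
\end{equation}
Consequently, $\Pi_\alpha(k)$ is of order $(\log k)^{1-1/\alpha}$. For batches of length $\ell$ over a fixed alphabet, it is of order $\ell^{1-1/\alpha}$.
\end{thm}

The idea is to give each source one very rare batch that is hard to guess. This batch matters for the regret at one scale, long before it is likely to appear in the training data. Sources for different scales must then share the prior mass.

Fix an integer $B\ge4^{\alpha'}$, depending only on $\alpha$, and let $\lambda=B^{1/\alpha'}\ge4$. Let $\cJ$ be a finite or infinite interval of integers starting at $2$, and let $(d_j)_{j\in\cJ}$ be nondecreasing positive integers. A source is specified by an index $J\in\cJ$ and digits $z_i\in\{1,\dots,B\}$, for $1\le i<\sup_j(j+d_j)$. If $\cJ$ is infinite, we also allow $J=\infty$. A batch consists of the name of a randomly chosen \emph{cell} together with its content:
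\begin{itemize}
\item \emph{Digit cell} $i$ has probability $2^{-i-1}$ and contains $z_i$.
\item \emph{Word cell} $j\in\cJ$ has probability $\eta_j=2^{-j}\lambda^{-d_j}$. It contains the word $(z_j,\dots,z_{j+d_j-1})$ if $J=j$, and a blank otherwise.
\item One further cell has the remaining probability and is always blank.
\end{itemize}
These distributions depend continuously on $(J,z)$, so they form a compact set. The cell probabilities do not depend on the source. Hence the posterior is the prior conditioned on agreement with the observed contents.

\begin{lem}\label{lem:kraft}
This class satisfies $C_n\le K/(n+1)$ for all $n$. Moreover, for every prior $w$ and every $j_0\in\cJ$,
\begin{equation}\label{eq:kraft}
\sum_{j\in W}\big(1+2^jR_{2^j}(w)\big)^{-\alpha'}\le K,\qquad W=\cJ\cap[j_0,j_0+d_{j_0}].
\end{equation}
The constants do not depend on $\cJ$ or on $(d_j)$.
\end{lem}
\begin{IEEEproof}
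We first construct a predictor for a given $n$. Write $\pi_c$ for the probability of cell $c$. If $c$ was visited in training, or is the always blank cell, give weight $\pi_c$ to its known content. Otherwise, spread a weight $\mu_c$ evenly over $M_c$ candidate contents. For a digit cell, these are all $M_c=B$ digits. For a word cell, they are the blank and the words that agree with the visited digit cells. Then $M_c=1+B^{U_c}$, where $U_c$ counts the digits of the word whose cells are unvisited. Choose
\[
\mu_c=\pi_c\,\E\big[\one\{c\text{ unvisited}\}M_c^{\alpha-1}\big]^{1/\alpha},
\]
which does not depend on the source, and let $\mu$ be the sum of $\mu_c$ over digit and word cells. The resulting weights $q(y)$ satisfy $\sum_yq(y)\le1+\mu$ and $\E_\theta\sum_yp_\theta(y)^\alpha q(y)^{1-\alpha}\le1+\mu$. After normalization, we obtain $C_n\le\alpha'\log(1+\mu)\le\alpha'\mu$.

To bound $\mu$, we use the fact that
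\begin{equation}\label{eq:lacunary}
\sum_ia_ie^{-na_i/\alpha}\le\frac K{n+1}\qquad\text{whenever }0<a_{i+1}\le a_i/2\le1/2 .
\end{equation}
This covers the digit cells. For word cell $j$, write $B^{(\alpha-1)U_c}$ as the product of the factors $1+(\lambda^\alpha-1)\one\{i\text{ unvisited}\}$ over its digits $i$, and expand. A given set of cells is unvisited with probability at most the product of the corresponding $e^{-n\pi_c}$. Therefore
\[
\mu_c\le K\eta_je^{-n\eta_j/\alpha}\prod_{i=j}^{j+d_j-1}\Big(1+(\lambda^\alpha-1)e^{-n2^{-i-1}}\Big)^{1/\alpha}.
\]
Let $2^t\le n+1<2^{t+1}$. The factors with $i<t$ have product at most $K$, and every other factor is at most $\lambda$. Hence
\[
\mu_c\le K\cdot\begin{cases}
2^{-j},& t\le j,\\
2^{-j}\lambda^{j-t}\le2^{j-2t},& j<t<j+d_j,\\
\eta_je^{-n\eta_j/\alpha},& t\ge j+d_j .
\end{cases}
\]
The first two cases sum to at most $K2^{-t}$, and \eqref{eq:lacunary} covers the third. This proves $C_n\le K/(n+1)$.

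We now prove \eqref{eq:kraft}. If $w(J\in W)=0$, all the regrets in it are infinite. Otherwise, let $\tilde w=w(\cdot|J\in W)$ and $\tilde w_j=\tilde w(J=j)$. Fix $j\in W$ and let $n=2^j$. By averaging, there is a value $a$ of the prefix $(z_1,\dots,z_{j-1})$ with $\tilde w(a)>0$ and $\tilde w(J=j|a)\le\tilde w_j$. There is then a word $\omega$ with
\begin{equation}\label{eq:light}
\tilde w\big(J=j,\ (z_j,\dots,z_{j+d_j-1})=\omega\ \big|\ a\big)\le\tilde w_jB^{-d_j}.
\end{equation}
Let $\theta$ be a source with index $j$, prefix $a$ and word $\omega$. Let $y$ be the batch that shows $\omega$ in word cell $j$.

Consider the event $E$ that the training data visit all digit cells $i<j$, no other digit cell, and no word cell of index at least $j_0$. The forbidden cells have total probability at most $2^{-j}+2\eta_{j_0}\le2/n$. They are avoided with probability at least $(1-2/n)^n\ge1/16$. Given this, some digit cell $i<j$ is missed with probability at most $e^{-1}+e^{-2}+e^{-4}+\dots<3/5$. Thus $E$ has probability at least $1/40$.

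On $E$, every source that agrees with the data has prefix $a$, and every source with prefix $a$ and $J\in W$ agrees with the data. By \eqref{eq:light}, the sources that can emit $y$ have posterior mass at most $\tilde w_jB^{-d_j}$. Hence $\hat p_w(y|X^n)\le u_n(y)\le\eta_j(\tilde w_jB^{-d_j})^{1/\alpha}$, and
\[
\Psi\big(p_\theta,\hat p_w(\cdot|X^n)\big)\ge\psi\big(\eta_j,\hat p_w(y|X^n)\big)
\ge\eta_j\lambda^{d_j}\tilde w_j^{-1/\alpha'}-\alpha\eta_j\ge2^{-j}\big(\tilde w_j^{-1/\alpha'}-\alpha\big).
\]
By \eqref{eq:psiR},
\[
\tilde w_j^{-1/\alpha'}\le\alpha+40\cdot2^j\big(e^{(\alpha-1)R_n(w)}-1\big).
\]
If $R_n(w)\le1$, the $j$-th term of \eqref{eq:kraft} is therefore at most $K\tilde w_j$. If $R_n(w)>1$, it is at most $2^{-j}$. Summing over $j$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $d=\lfloor\log k/\log(8B)\rfloor$, $\cJ=\{2,\dots,d+2\}$, and $d_j=d$ for all $j$. The class uses
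\[
(2d+1)B+(d+1)(B^d+1)+1\le(8B)^d\le k
\]
batches. For $j_0=2$, the sum in \eqref{eq:kraft} has $d+1$ terms. Hence some $n=2^j\le2^{d+2}\le k$ satisfies $1+nR_n(w)\ge((d+1)/K)^{1/\alpha'}$, which gives the bound for large $k$. Since $\bar C_n\le K/(n+1)$ for this class, the statement on $\Pi_\alpha(k)$ follows together with Theorem~\ref{thm:upper}.
\end{IEEEproof}

\section{Extension to Countable Alphabets}

The set $\cY$ is countably infinite when the alphabet is, or when batches have unbounded length. No constant factor is then possible, and we ask how fast the factor must grow with $n$. The answer is a summability condition that resembles Kraft's inequality.

\begin{thm}\label{thm:series}
Let $\cY$ be countably infinite, let $\phi_j\ge1$ for $j\ge0$, and let
\[
\Sigma=\sum_{j\ge0}\phi_j^{-\alpha/(\alpha-1)} .
\]
If $\Sigma<\infty$, then every class has a prior $w$ such that
\begin{equation}
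R_n(w)\le K\Sigma^{1-1/\alpha}\phi_j\,\bar C_n\qquad\text{for all }j\ge0\text{ and }n\in I_j .
\end{equation}
If $\Sigma=\infty$, then there is a class with $C_n\le K/(n+1)$ for which every prior $w$ satisfies
\begin{equation}\label{eq:diverge}
\limsup_{j\to\infty}\frac{R_{2^j}(w)}{\phi_j\,\bar C_{2^j}}=\infty .
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $\Sigma<\infty$. Fix a finitely supported prior, and let $A_j=\{f_j>t\phi_j\}$. By \eqref{eq:weak} and Jensen's inequality, $t\phi_j\PP(A_j)\le K\PP(A_j)^{1/\alpha}$, that is,
\[
\PP(A_j)\le\Big(\frac K{t\phi_j}\Big)^{\alpha'} .
\]
For $t=2K\Sigma^{1/\alpha'}$, these probabilities sum to less than one, and $t\phi_j\ge1$ for all $j$. Some $\theta$ in the support therefore lies in no $A_j$. The first claim follows from \eqref{eq:convert} and Lemma~\ref{lem:kkm}.

Let $\Sigma=\infty$. In Lemma~\ref{lem:kraft}, take $\cJ=\{2,3,\dots\}$ and nondecreasing $d_j$ so large that $\sum_{i=j}^{j+d_j}\phi_i^{-\alpha'}\ge j$. If \eqref{eq:diverge} failed for some prior, there would be a finite $c$ with $2^jR_{2^j}(w)\le c\,\phi_j$ for all large $j$. Then \eqref{eq:kraft} would give $j_0\le K(1+c)^{\alpha'}$ for all large $j_0$, which is impossible.
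\end{IEEEproof}

For example, every class with $C_n=O(1/n)$ has a single prior with
\[
R_n(w)=O\Big(\frac{(\log n)^{1-1/\alpha}(\log\log n)^c}{n}\Big)
\]
when $c>1-1/\alpha$. For $c=1-1/\alpha$, there is such a class on which no prior achieves this rate.

Our results concern orders of growth at a fixed $\alpha>1$, and we have not optimized the constants, including the factor $8s$ in \eqref{eq:rate}. The priors in the upper bounds come from a fixed-point argument and are not explicit. As in~\cite{bg25}, priors are supported on the class itself. We do not know how much can be gained in general by placing the prior on a larger set of distributions.

\end{document}
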